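\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\Re}{\mathrm{Re}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\overline{\mathbb{D}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}_0}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diag}{diag}

\title{Failure of the Spectral Stability Criterion for Genuinely Nonlinear Conservation Laws with Boundary Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The characteristic roots of an Integral Difference Equation decide its exponential stability in Lebesgue spaces and in $BV$. We show that this criterion does not carry over to the entropy solutions of the conservation laws whose linearizations lead to such equations. For every $k$, we construct a system of Burgers-type equations, strictly hyperbolic and genuinely nonlinear near zero and coupled only by a linear boundary feedback, with two properties. Its linearization is exponentially stable for all values of the delays, and smooth data arbitrarily small in $C^k$ grow to a fixed size in $L^1$. The system depends on $k$, its dimension is not explicit, and its delays are specially chosen. For almost every other choice of the delays, the same feedback amplifies some data of size $\eps$ in $BV$ to a negative power of $|\log\eps|$ in $L^\infty$.
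\end{abstract}

\section{Introduction}

Integration along characteristics turns a linear one-dimensional hyperbolic system with boundary feedback into an Integral Difference Equation (IDE)~\cite{BC}. In the space of continuous functions, an IDE is exponentially stable exactly when its characteristic roots lie in a half-plane $\Re(z)<-\nu_0<0$~\cite[Chapter 9]{HVL}. Braun, Auriol and Brivadis~\cite{BAB}, using the resolvent theory of~\cite{GLS}, proved the same criterion in $L^p$, in $BV$ and in the space $B^\infty$ of bounded Borel functions. When the delays are pointwise, the criterion holds for all their values if and only if the feedback satisfies the Hale--Silkowski condition~\cite{HVL}.

The plants behind these linear models are nonlinear conservation laws, and $L^1$, $L^\infty$ and $BV$ are the spaces in which their entropy solutions are studied. One would therefore like the criterion to guarantee at least that small perturbations of the plant remain small. The classical nonlinear results assume more, namely that the feedback is a contraction for a weighted norm. This is the case in $C^1$~\cite{GL,Li}, in $H^2$~\cite{CBA}, in $W^{2,p}$~\cite{CN}, in $BV$ for $2\times2$ systems~\cite{CEGGP}, and in $L^\infty$ for scalar laws coupled at the boundary~\cite{BCH}. The closest negative result is due to Coron and Nguyen~\cite{CN}, who found a system that is exponentially stable in $H^2$ but not in $C^1$. In their example an estimate on derivatives fails, while data small in $H^2$ still decay. To our knowledge, it was not known whether the solution itself can grow in a genuinely nonlinear system under the Hale--Silkowski condition. There is a reason to expect that it cannot: growing derivatives produce shocks, and shocks dissipate.

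We prove that it can. For every $k$, Theorem~\ref{thm:main} gives a system of scalar laws, strictly hyperbolic and genuinely nonlinear near zero, whose linear boundary feedback satisfies the Hale--Silkowski condition, and in which data of size $\eps$ in $C^k$ reach a fixed size in $L^1$ after a time $O(|\log\eps|)$. Thus the equilibrium is Lyapunov unstable in every $L^p$ and in $BV$, although the linearization is exponentially stable in these spaces for all delays. The proof gives no bound on the dimension and uses specially chosen delays. For almost all other delays, Theorem~\ref{thm:generic} gives the weaker growth from $\eps$ in $BV$ to a negative power of $|\log\eps|$ in $L^\infty$. The system has to depend on $k$: a standard interpolation argument shows that a given spectrally stable system is stable under smooth compactly supported perturbations with sufficiently many small derivatives (Proposition~\ref{prop:smooth}).

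The main step is Lemma~\ref{lem:key}. We measure the cost of a signal by the smallest Hale--Silkowski gain of a network that produces it from a fixed pulse. This cost is a seminorm, and we show that it vanishes on a second harmonic. The underlying obstruction, that three unit vectors can be orthogonal whereas three unit complex numbers cannot, is familiar from Grothendieck's inequality~\cite{Pisier} and from the gap between the Hale--Silkowski condition and the $H^2$ condition~\cite{CBA}. We then use shocks to restore the exact shape of the pulse at a larger scale, so that the process repeats. We also borrow the lossless lattice filters of signal processing~\cite{Vai}, the sup-inf convolution of Lasry and Lions~\cite{LL}, and the classical formation of $N$-waves~\cite{Daf}.

Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:prelim} presents the system and the networks from which it is built. Section~\ref{sec:circuits} constructs amplifiers with small gain. The instability theorem is proved in Section~\ref{sec:main}. Section~\ref{sec:other} treats other delays and smoother data.

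\section{Mathematical setting and notation}\label{sec:notation}

The space $\R^n$ carries the maximum norm, $\N=\{0,1,\dots\}$, and $\D$ is the closed unit disc. The $BV$ norm is the sup norm plus the total variation. A \emph{profile} is a bounded, compactly supported, measurable real function on $\R$. For a profile $v$ and $\lambda,h>0$, we set
\[
v^{[\lambda]}(\theta)=\lambda v(\theta/\lambda),\qquad D_hv=v-\tfrac12v(\cdot-h)-\tfrac12v(\cdot+h).
\]
The dilation $v\mapsto v^{[\lambda]}$ preserves the Lipschitz constant $\Lip v$. The \emph{tent} $T$ is the odd profile equal to $\min(\theta,1-\theta)$ on $[0,1]$ and to $0$ on $[1,\infty)$. A \emph{peak} is a smooth odd profile $\chi$ such that
\[
\chi'(0)=-1,\qquad\chi'''(0)>0,\qquad|\chi'(\theta)|<1\quad\text{for }\theta\ne0 .
\]
If $\chi$ is a nonzero smooth odd profile and $-\chi'$ has a nonnegative Fourier transform, then Fourier inversion shows that a positive multiple of $\chi$ is a peak.

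For $a\in\R$, let $S_av$ be the value at $x=1$ of the entropy solution of
\[
\partial_xw+\partial_\theta(aw^2/2)=0,\qquad w|_{x=0}=v .
\]
We use the following standard facts~\cite{Daf}.
\begin{itemize}
\item[(B1)] $S_a$ commutes with translations and dilations and preserves oddness. It does not increase the sup norm or the total variation, and it propagates information over a distance at most $|a|\|v\|_\infty$.
\item[(B2)] If $|a|\Lip v<1$, then $(S_av)(\theta+av(\theta))=v(\theta)$. In that case $S_av$ is Lipschitz, has the same support as $v$, and $S_{-a}S_av=v$.
\item[(B3)] If $a>0$ and $v=V'$, then $S_av$ and $S_{-a}v$ are respectively the derivatives of
\[
\inf_y\Big(V(y)+\frac{(\theta-y)^2}{2a}\Big)\qquad\text{and}\qquad\sup_y\Big(V(y)-\frac{(\theta-y)^2}{2a}\Big).
\]
\end{itemize}

A \emph{train} is a sequence $\psi=(\psi_m)_{m\in\Z}$ of profiles, and the index $m$ is called a \emph{slot}. For a real sequence $f$, we write $f\otimes v=(f_mv)_m$. The sequence $\one$ equals $1$ at $m=0$ and $0$ elsewhere. The \emph{spectrum} of a summable sequence $\psi$ is the support of $\hat\psi(\xi)=\sum_m\psi_me^{-im\xi}$ in $\R/2\pi\Z$.

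\section{System of interest and preliminary results}\label{sec:prelim}

For $K\in\R^{n\times n}$, we consider
\begin{equation}\label{eq:sys}
\begin{cases}
\partial_tg_i(u_i)+\partial_xu_i=0,&t>0,\ x\in(0,1),\ 1\le i\le n,\\
u(t,0)=Ku(t,1),&t>0,\\
u(0,x)=u_0(x),&x\in(0,1).
\end{cases}
\end{equation}
Here $u_i$ is the flux of the conserved density $g_i(u_i)$. The next assumption is in force throughout.

\begin{assum}\label{ass}
Each $g_i$ is smooth, $g_i(0)=0$, and $g_i'$ lies between two positive constants.
\end{assum}

We call the $i$-th equation a \emph{line}, with \emph{delay} $\tau_i=g_i'(0)$ and \emph{curvature} $a_i=g_i''(0)$. Near zero, the system is strictly hyperbolic if the $\tau_i$ are distinct, and genuinely nonlinear if no $a_i$ vanishes. It is \emph{quadratic} if, for some $r>0$, we have $g_i(v)=\tau_iv+a_iv^2/2$ for all $i$ and all $|v|\le r$.

Solutions are entropy solutions: $\partial_t|g_i(u_i)-g_i(c)|+\partial_x|u_i-c|\le0$ for all $c\in\R$, and the data are attained as strong traces. All speeds are positive and bounded, so over a short time the outputs $u(t,1)$ depend only on the initial state. The scalar theory~\cite{Kru,BLN} and the method of steps therefore give a unique global solution for every $u_0\in L^\infty$; see also~\cite{BCH}. The entropy inequalities are the same whether $t$ or $x$ is taken as the evolution variable. Hence a quadratic line with input $u_i(\cdot,0)=y$, where $|y|\le r$, carries the solution
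\begin{equation}\label{eq:line}
u_i(t,x)=(S_{a_ix}y)(t-\tau_ix).
\end{equation}

For the linearization of~\eqref{eq:sys} at zero, $X(t)=u(t,0)$ solves the IDE
\begin{equation}\label{eq:ide}
X(t)=K\big(X_i(t-\tau_i)\big)_{1\le i\le n}.
\end{equation}

\begin{defn}[Spectral conditions]
System~\eqref{eq:sys} is spectrally stable if, for some $\nu_0>0$, every root of $\det(I-K\diag(e^{-\tau_iz}))$ satisfies $\Re(z)<-\nu_0$. The matrix $K$ satisfies the Hale--Silkowski condition if
\begin{equation}\label{eq:HS}
\det\big(I-K\diag(z_1,\dots,z_n)\big)\ne0\qquad\text{for all }z\in\D^n .
\end{equation}
\end{defn}

By compactness,~\eqref{eq:HS} persists on a larger polydisc, so it implies spectral stability for all positive delays. By~\cite[Theorem 6 and its proof]{BAB}, spectral stability implies that~\eqref{eq:ide} is exponentially stable in $L^p$ for $1\le p\le\infty$, in $B^\infty$ and in $BV$, and that its resolvent measure $\rho$ satisfies
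\begin{equation}\label{eq:res}
\int_0^\infty e^{\nu s}\,|\rho|(ds)<\infty\qquad\text{for }0<\nu<\nu_0 .
\end{equation}

We shall assemble the matrix $K$ from operators on trains. An \emph{element} is one of the following:
\begin{itemize}
\item a \emph{shift} $(Z^d\psi)_m=\psi_{m-d}$ with $d\in\Z$, which includes the identity;
\item a \emph{Burgers element} $(S_a\psi)_m=S_a\psi_m$ with $a\ne0$;
\item a \emph{controlled translation} $(\Sigma_{\mathbf c}\psi)_m=\sigma^{c_m}\psi_m$, where $\mathbf c=(c_m)$ is a sequence of integers and $\sigma v=v(\cdot-h/2)$. The \emph{step} $h>0$ is a parameter common to all controlled translations.
\end{itemize}

\begin{defn}[Circuit and gain]
A circuit of depth $L\ge1$ is an expression
\[
\mathcal C=W_LE_LW_{L-1}\cdots W_1E_1W_0,
\]
where the $W_l$ are real matrices, $W_0$ is a column, $W_L$ is a row, and the $E_l$ are diagonal arrays of elements. Replacing each diagonal entry by its own complex variable gives a polynomial. The gain $G(\mathcal C)$ is the maximum modulus of this polynomial when all variables range over $\D$.
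\end{defn}

We may substitute circuits $\mathcal C_\alpha$ for the diagonal entries, after bringing them to equal depth by composition with identity elements. The result is a circuit whose gain is at most the maximum modulus of the outer polynomial over $|z_\alpha|\le G(\mathcal C_\alpha)$. In particular,
\begin{equation}\label{eq:gain}
G(\mathcal C_2\mathcal C_1)\le G(\mathcal C_2)G(\mathcal C_1),\qquad G(x_1\mathcal C_1+x_2\mathcal C_2)\le|x_1|G(\mathcal C_1)+|x_2|G(\mathcal C_2).
\end{equation}
The following lemma is the lossless lattice realization of a filter~\cite{Vai}. Its proof is recalled in Appendix~\ref{app}.

\begin{lem}\label{lem:filter}
Let $U=Z$ or $U=\Sigma_{\mathbf c}$, and let $p$ be a real Laurent polynomial. Then $p(U)$ is realized by a circuit whose elements are powers of $U$ and whose gain is at most $\max_{|z|=1}|p(z)|$.
\end{lem}

\section{Amplification by circuits with small gain}\label{sec:circuits}

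We work in two settings at once. Each has a Banach space $\mathcal X$, a source $e\in\mathcal X$, a class of admissible circuits, and a subspace $\mathcal X_0$ with a norm $|\cdot|_*$.
\begin{itemize}
\item[(N)] $\mathcal X$ consists of the trains of odd Lipschitz profiles supported in $[-1,1]$ with $\Lip\psi_m\to0$ as $|m|\to\infty$. Its norm is $\|\psi\|=\sup_m\Lip\psi_m$, and $e=\one\otimes T$. A circuit is admissible if it is made of shifts and Burgers elements and if, on input $e$, each $S_a$ receives a train $\psi$ with $|a|\|\psi\|<1$. The subspace $\mathcal X_0$ is defined by $\sum_m\|\psi_m\|_{C^l(\R)}<\infty$ for all $l$, and $|\psi|_*=\sum_m\|\psi_m''\|_\infty$.
\item[(L)] Profiles are replaced by real formal series $\sum_{j\in\Z}x_j\sigma^j$, and $\mathcal X=\mathcal X_0=\ell^1(\Z^2)$, with $|\cdot|_*=\|\cdot\|$. The source is $e=\one\otimes1$. A circuit is admissible if it is made of shifts and controlled translations.
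\end{itemize}
The \emph{cost} of $\psi\in\mathcal X$ is
\[
N(\psi)=\inf\Big\{\liminf_{j\to\infty}G(\mathcal C_j):\ \mathcal C_j\text{ admissible},\ \mathcal C_je\to\psi\text{ in }\mathcal X\Big\}.
\]

\begin{lem}\label{lem:cost}
In both settings, $N$ is a seminorm on $\mathcal X_0$ and $N(\psi)\le|\psi|_*$.
\end{lem}

\begin{proof}
Homogeneity and subadditivity follow from~\eqref{eq:gain}. In (L), a finitely supported $\psi$ is a linear combination of shifts and translates of $e$. It is therefore produced exactly with gain at most $\|\psi\|$, and truncation gives the bound.

In (N), let $0<y<1$. By (B2), $S_{2y-1}T$ is the odd piecewise affine profile that vanishes at $0$ and $1$ and has a single apex of height $1/2$ at $y$. Its slope jumps there by $-1/(2y(1-y))$. Let $v$ be smooth, odd and supported in $[-1,1]$. The affine interpolant of $v$ at the points $y_j=j/M$ has slope jumps $s_j$ with $|s_j|\le\|v''\|_\infty/M$, and it equals
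\[
-\sum_{j=1}^{M-1}2y_j(1-y_j)s_j\,S_{2y_j-1}T .
\]
It is thus produced by an admissible circuit of gain at most $\|v''\|_\infty$, and it tends to $v$ in Lipschitz norm as $M\to\infty$. We conclude by shifting, summing over slots and truncating.
\end{proof}

We next introduce a perturbation $\mathcal E_\eps$ of the identity and its first-order term $Q$:
\begin{align*}
&\text{in (N),}&&\mathcal E_\eps=S_\eps,&&Q(\psi)_m=-\psi_m\psi_m';\\
&\text{in (L),}&&\mathcal E_\eps=I+\eps(\Sigma_{\mathbf c}-\Sigma_{\mathbf c}^{-1})\text{ with }c_m=(-1)^m,&&Q(\psi)_m=(-1)^m(\sigma-\sigma^{-1})\psi_m .
\end{align*}
In both cases $G(\mathcal E_\eps)\le1+2\eps^2$, where in (L) we use the realization of Lemma~\ref{lem:filter}. For $\psi\in\mathcal X_0$ and small $|\eps|$, we have $\mathcal E_\eps\psi\in\mathcal X_0$, the map $\mathcal E_\eps$ is continuous at $\psi$ for the norm of $\mathcal X$, and
\begin{equation}\label{eq:taylor}
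|\mathcal E_\eps\psi-\psi-\eps Q(\psi)|_*=O(\eps^2).
\end{equation}
This is clear in (L). In (N), smoothness and continuity follow from
\[
(S_\eps v)'=\frac{v'}{1+\eps v'}\circ(\mathrm{id}+\eps v)^{-1},
\]
since the $\psi_m'$ are uniformly Lipschitz. Moreover, $w=S_\eps v$ satisfies $\partial_\eps w=-ww'$ and $\partial_\eps^2w=(w^3/3)''$, with $\|w\|_{C^4}\le C\|v\|_{C^4}$ when $|\eps|\|v\|_{C^4}\le1/2$. Taylor's formula then gives~\eqref{eq:taylor}.

A \emph{multiplier} is a smooth $2\pi$-periodic function $A$ with $|A|\le1$ and $A(-\xi)=\overline{A(\xi)}$. It acts on trains by convolution with its real Fourier coefficients, so that $\widehat{A\psi}=A\hat\psi$. This operator preserves $\mathcal X_0$ and is bounded for $|\cdot|_*$. The Fej\'er means of $A$ converge to it in operator norm on $\mathcal X$, and by Lemma~\ref{lem:filter} they are realized by circuits of shifts with gain at most $1$. Set
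\[
I_1=\big[\tfrac\pi3-\tfrac1{10},\tfrac\pi3+\tfrac1{10}\big],\qquad I_2=\big[\tfrac{2\pi}3-\tfrac15,\tfrac{2\pi}3+\tfrac15\big],
\]
and write $\pm I_l=I_l\cup(-I_l)$. Fix a multiplier $\Pi$ equal to $1$ on $\pm I_1$ and $\pm I_2$, and to $0$ on $[-\frac15,\frac15]$.

\begin{lem}\label{lem:key}
In either setting, let $\varphi\in\mathcal X_0$ have spectrum in $\pm I_1$, and suppose that $\psi=\Pi Q(\varphi)$ has spectrum in $\pm I_2$. Then $N(\psi)=0$.
\end{lem}

\begin{proof}
Let $\mathcal U$ be the set of the four vectors $(1,\pm1,\pm1)$, and let
\[
F=\max_{w\in\D^3}\sum_{s\in\mathcal U}|s\cdot w| .
\]
By convexity, there is a maximizer with $|w_1|=|w_2|=|w_3|=1$. The four numbers
\[
|s\cdot w|^2=3+2\sum_{j<l}s_js_l\Re(w_j\overline{w_l})
\]
are not all equal, for otherwise $w_1,w_2,w_3$ would be pairwise orthogonal in $\R^2$. Let $\alpha>\beta\ge0$ be two of the values $|s\cdot w|$. Changing the signs of $w_2,w_3$ permutes the four sums transitively. Hence both $\alpha$ and $\beta$ occur as $|w_1+w_2+w_3|$ for some maximizer.

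Fix $x=(x_1,x_2)\in\{\alpha,\beta\}^2$, and for $l=1,2$ choose a maximizer $w^l$ with $|w^l_1+w^l_2+w^l_3|=x_l$. Choose multipliers $A_1,A_2,A_3$ and $B_s$, $s\in\mathcal U$, such that
\[
A_j=w_j^l\quad\text{and}\quad B_s\,(s\cdot w^l)=|s\cdot w^l|\qquad\text{on }I_l,\quad l=1,2 .
\]
Put $\mathcal E_{s,\eps}=\mathcal E_\eps$ for $s=(1,1,1)$ and $\mathcal E_{s,\eps}=I$ for the other three vectors, and define
\[
\Phi_\eps\zeta=\frac1F\,\Pi\sum_{s\in\mathcal U}\mathcal E_{s,\eps}B_s\big(s_1A_1\zeta+s_2A_2\zeta+s_3A_3\zeta\big).
\]
Each $A_j\zeta$ is computed once and shared by the four branches. When the multipliers are replaced by Fej\'er means, we therefore obtain a circuit with outer polynomial $F^{-1}z_0\sum_sz_s\,(s\cdot w)$ in the variables $z_0,z_s,w_j$. By the definition of $F$, its gain is at most $1+2\eps^2$.

Let $t\in\R$ and $\zeta=\varphi+t\psi$. Compose admissible circuits whose outputs tend to $\zeta$ with these approximations of $\Phi_\eps$. For small $|\eps|$, the compositions are eventually admissible, and their outputs tend to $\Phi_\eps\zeta$ by the continuity of $\mathcal E_\eps$. Hence
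\[
N(\Phi_\eps\zeta)\le(1+2\eps^2)N(\zeta).
\]
The input of $\mathcal E_{s,\eps}$ in $\Phi_\eps\zeta$ is $|s\cdot w^1|\varphi+|s\cdot w^2|t\psi$, and these four inputs add up to $F\zeta$. By~\eqref{eq:taylor},
\[
|\Phi_\eps\zeta-\zeta-\eps F^{-1}Y_x|_*=O(\eps^2),\qquad Y_x:=\Pi Q(x_1\varphi+x_2t\psi).
\]
With Lemma~\ref{lem:cost}, this gives
\begin{equation}\label{eq:neutral}
N(\zeta+\eps Y)\le N(\zeta)+O(\eps^2)\qquad\text{as }\eps\to0\text{ with either sign},
\end{equation}
for $Y=Y_x$. By the convexity of $N$, the directions $Y\in\mathcal X_0$ satisfying~\eqref{eq:neutral} form a vector space.

The map $x\mapsto Y_x$ is a homogeneous polynomial of degree $1$ or $2$ on $\R^2$. No two of the points $(\alpha,\alpha)$, $(\alpha,\beta)$, $(\beta,\alpha)$ are proportional, so $\psi=Y_{(1,0)}$ is a linear combination of its values at these points. Thus~\eqref{eq:neutral} holds with $Y=\psi$, for every $t$. The convex function $t\mapsto N(\varphi+t\psi)$ has, everywhere, a nonpositive right derivative and a nonnegative left derivative. It is therefore constant. Consequently $|t|N(\psi)\le2N(\varphi)$ for all $t$, and $N(\psi)=0$.
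\end{proof}

We draw one consequence in each setting.

\begin{lem}\label{lem:amp}
\begin{enumerate}
\item[(a)] There are a real sequence $\eta$ with $\eta_0=1>\sup_{m\ne0}|\eta_m|$ and a peak $\chi$ supported in $(-1,1)$ such that $N(\eta\otimes\chi)=0$ in setting (N).
\item[(b)] For every $\Gamma>0$, there is a circuit $\mathcal P$ of shifts and controlled translations such that $G(\mathcal P)<1$ and
\[
\mathcal P(\one\otimes v)=\one\otimes\Gamma D_hv
\]
for every profile $v$ and every step $h$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $f$ be a nonzero sequence such that $\hat f$ is smooth, even, nonnegative and supported in $\pm I_1$. Then $f$ is real and $f_0>0$.

(a) The sequence $(f_m^2)$ has a nonnegative Fourier transform supported in $\pm I_2\cup[-\frac15,\frac15]$. Its image under $\Pi$ has a smooth, nonnegative, nonzero Fourier transform supported in $\pm I_2$. A positive multiple $\eta$ of this image therefore satisfies $\eta_0=1>\sup_{m\ne0}|\eta_m|$. Lemma~\ref{lem:key} with $\varphi=f\otimes v$ gives $N(\eta\otimes vv')=0$ for every smooth odd $v$ supported in $[-1,1]$. By polarization, $N(\eta\otimes(v_1v_2)')=0$ for any two such profiles.

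There is a peak $\chi$ supported in $(-1,1)$ with $\int_0^1\chi=0$. Indeed, dilate any peak by a small factor $\lambda$, and subtract an $O(\lambda^2)$ multiple of a fixed odd bump supported in $\frac12<|\theta|<1$. The compactly supported primitive $\Psi$ of $\chi$ is even and vanishes at $0$. Hence $\Psi=v_1v_2$, where $v_1=\Psi/\theta$ and $v_2$ is $\theta$ times an even cutoff. This proves (a).

(b) Take $\varphi=f\otimes1$. Multiplication by $(-1)^m$ translates the spectrum by $\pi$, so $Q(\varphi)$ has spectrum in $\pm I_2$. By Lemma~\ref{lem:key}, it has cost zero. The circuit $\Sigma_{\one}-\Sigma_{\one}^{-1}$ is a bounded operator that annihilates all slots but one, and it maps $Q(\varphi)$ to $f_0\one\otimes(\sigma-\sigma^{-1})^2$. Therefore
\[
\zeta=\one\otimes\Gamma\big(1-\tfrac12\sigma^2-\tfrac12\sigma^{-2}\big)
\]
has cost zero. Choose an admissible $\mathcal C$ with $G(\mathcal C)<1/2$ and $\|\zeta-\mathcal Ce\|<1/2$. The error $\zeta-\mathcal Ce$ is finitely supported, so it is produced exactly by a circuit of gain less than $1/2$. The sum $\mathcal P$ of the two circuits satisfies $\mathcal Pe=\zeta$. It remains to let $\sigma$ act on $v$ as the translation by $h/2$.
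\end{proof}

Part (a) produces its target only approximately. The next lemma uses shocks to remove the error exactly.

\begin{lem}\label{lem:restore}
Let $\chi$ be a peak supported in $[-2,2]$, and let $0<\kappa<1$. There are positive numbers $a,b,d,\eps,\bar\Lambda$ such that
\[
\mathcal R=\tfrac d2\,S_{-d/2}\,S_d\,S_{-b}\,(S_{-a}S_a-I)
\]
has the following properties, for every odd Lipschitz profile $v$.
\begin{enumerate}
\item[(i)] If $\Lip v\le\kappa$, then $\mathcal Rv=0$.
\item[(ii)] If $|v'-\chi'|\le\eps$ a.e.\ on $[-2,2]$ and $|v'|\le\kappa$ a.e.\ elsewhere, then $\mathcal Rv=T^{[\Lambda]}$ for some $\Lambda\in[2,\bar\Lambda]$.
\end{enumerate}
\end{lem}

\begin{proof}
Take $1/a\in(\kappa,1)$. Then (i) follows from (B2). Since $\chi$ is a peak, we may take $1/a$ so close to $1$ that the even function $H_0(\theta)=\int_0^\theta\chi+\theta^2/(2a)$ satisfies $H_0''<0$ on some interval $[0,\theta_1)$ and $H_0''>0$ on $(\theta_1,\infty)$. As $H_0'(0)=0<H_0'(2)$, there is $\theta_2\in(\theta_1,2)$ with $H_0'<0$ on $(0,\theta_2)$ and $H_0'>0$ beyond $\theta_2$. Choose $\ell_1,\ell$ and define $\gamma$ so that
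\[
\theta_1<\ell_1<\theta_2<\ell<\min(2,2\ell_1),\qquad\gamma=\tfrac12\big(H_0(\ell_1)-H_0(\theta_2)\big)>0 .
\]
Let $v$ be as in (ii), and set $H(\theta)=\int_0^\theta v+\theta^2/(2a)$. If $\eps$ is small, then
\[
H''>0\text{ a.e.\ on }[\ell_1,\infty),\qquad H'(\ell_1)<0<H'(\ell),\qquad H\ge H(\theta_2)+\gamma\text{ on }[0,\ell_1].
\]
Thus $H$ attains its minimum at two points $\pm\theta_*$ with $\ell_1<\theta_*<\ell$. Its convex envelope $H^{**}$ is constant between them and equals $H$ outside. Composing the two formulas of (B3) shows that $H^{**}-\theta^2/(2a)$ is a primitive of $S_{-a}S_av$. Hence $(S_{-a}S_a-I)v=W'$, where $W=H^{**}-H$ is even, nonpositive, supported in $[-\ell,\ell]$, and at most $-\gamma$ on $[-\ell_1,\ell_1]$.

Take $b>\ell^2/(2\gamma)$, and let $W_1(\theta)=\sup_y\big(W(y)-(\theta-y)^2/(2b)\big)$ and $p=-W_1(0)$. Then $W\le W_1\le0$. Testing with $y=\ell$ gives $p\le\ell^2/(2b)<\gamma$. A nonnegative maximizer $y_0$ for $\theta=0$ must therefore exceed $\ell_1$, so $p\ge\ell_1^2/(2b)$. Testing with $y_0$ gives, for $0\le\theta\le\ell$,
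\[
W_1(\theta)\ge-p+\frac{\theta(2y_0-\theta)}{2b}\ge-p+s\theta,\qquad s:=\frac{2\ell_1-\ell}{2b}>0 .
\]
Consequently $W_1(\theta)\ge\min(0,s|\theta|-p)$ on $\R$.

Choose $d$ with $s^2d\ge\ell^2/b$ and $\ell_1^2d\ge4b$. The infimum over $y$ of $s|y|+(\theta-y)^2/(2d)$ equals $\theta^2/(2d)$ if $|\theta|\le sd$, and is at least $s^2d/2\ge p$ otherwise. Therefore
\[
\inf_y\Big(W_1(y)+\frac{(\theta-y)^2}{2d}\Big)=\min\Big(0,\frac{\theta^2}{2d}-p\Big),
\]
the upper bound coming from $y=0$ and $y=\theta$. So $S_dS_{-b}W'$ is the $N$-wave equal to $\theta/d$ for $|\theta|<\Lambda:=\sqrt{2dp}$ and to $0$ elsewhere, and $2\le\Lambda\le\bar\Lambda:=\ell\sqrt{d/b}$. Finally, $S_{-d/2}$ compresses the ramp by a factor $2$ and opens both jumps into rarefaction fans. The result is odd and equals $2\theta/d$ on $[0,\Lambda/2]$ and $2(\Lambda-\theta)/d$ on $[\Lambda/2,\Lambda]$. This is $\frac2dT^{[\Lambda]}$.
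\end{proof}

We regard $\mathcal R$ as a circuit acting slot by slot. Its only shifts are the identity elements parallel to $S_{-a}S_a$, and they receive the input itself.

\begin{prop}\label{prop:loop}
There are $\Lambda\ge2$ and a circuit $\mathcal M$ of shifts and Burgers elements such that $G(\mathcal M)<1$ and
\[
\mathcal M(\one\otimes T^{[\lambda]})=\one\otimes T^{[\Lambda\lambda]}\qquad\text{for all }\lambda>0 .
\]
The profiles entering the shifts of $\mathcal M$ are Lipschitz, uniformly in $\lambda$.
\end{prop}

\begin{proof}
Take $\eta,\chi$ from Lemma~\ref{lem:amp}(a), choose $\kappa$ with $\sup_{m\ne0}|\eta_m|<\kappa<1$, and take $\mathcal R$ from Lemma~\ref{lem:restore}. There are admissible circuits $\mathcal A$ with $G(\mathcal R)G(\mathcal A)<1$ and with $\mathcal Ae$ arbitrarily close to $\eta\otimes\chi$. If it is close enough, (ii) applies in slot $0$ and (i) applies in every other slot. Then $\mathcal M=\mathcal R\mathcal A$ works for $\lambda=1$. The general case follows because $\mathcal M$ commutes with dilations.
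\end{proof}

The tents $T^{[\lambda]}$ are small in $BV$ but not in $C^1$. To create one from data small in $C^k$, we shall iterate the circuit $\mathcal P$ with decreasing steps.

\begin{prop}\label{prop:trigger}
Let $k\ge1$. There are $\Gamma>5^k$, a smooth profile $\omega$, an integer $j_*\ge0$ and a circuit $\mathcal R'$ as in Lemma~\ref{lem:restore} with the following property. For every $J\ge1$, the profiles
\[
\phi_{-J}=\Gamma^{-J}\omega,\qquad\phi_{j+1}=\Gamma D_{4^{-j}}\phi_j\quad(j\ge-J)
\]
are $1$-Lipschitz and supported in $[-2\cdot4^J,2\cdot4^J]$. Moreover, $\mathcal R'\phi_j=0$ for $j\ne j_*$, and $\mathcal R'\phi_{j_*}=T^{[\Lambda']}$, where $\Lambda'\ge2$ is bounded independently of $J$.
\end{prop}

\begin{proof}
Let $\omega=(\varrho*\varrho)'$, where $\varrho\ne0$ is smooth, even and supported in $[-\frac14,\frac14]$. For $j\in\Z$, put
\[
\omega_j=\Gamma^j\prod_{0\le i<j}D_{4^{-i}}\,\omega,
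\]
the product being empty for $j\le0$. These profiles are odd and supported in $(-2,2)$. The symbol of $D_h$ is $1-\cos h\xi\ge0$, so $-\omega_j'$ has a nonnegative, nonzero Fourier transform. Hence $\omega_j$ is $M_j$ times a peak, where $M_j=\Gamma^jm_j$ and $m_j>0$ does not depend on $\Gamma$.

Use $\|D_hv\|_\infty\le h^2\|v''\|_\infty$ for the last $l$ factors and $\|D_hv\|_\infty\le2\|v\|_\infty$ for the others. This gives $m_j\le C_l2^j16^{-lj}$ for $j\ge l$. Thus $M_j\to0$ as $|j|\to\infty$ whenever $\Gamma>1$. Choose $\Gamma>5^k$ outside a countable set, so that the $M_j$ are distinct. Their maximum is attained at a single $j_*\ge0$, and we multiply $\omega$ by a constant to get $M_{j_*}=1$.

Now
\[
\phi_j=\prod_{-J\le i<\min(j,0)}D_{4^{-i}}\,\omega_j .
\]
Expansions in base $4$ with digits $0,\pm1$ are unique. So $\phi_j$ is the sum of $\omega_j$ and of translates of $\omega_j$ by distinct nonzero multiples of $4$, with coefficients of modulus at most $1/2$. These terms have disjoint supports. Therefore $\Lip\phi_j=M_j$, $\phi_{j_*}=\omega_{j_*}$ on $[-2,2]$, and $|\phi_{j_*}'|\le1/2$ elsewhere. We apply Lemma~\ref{lem:restore} with $\chi=\omega_{j_*}$ and $\kappa=\max(\frac12,\max_{j\ne j_*}M_j)$. The bound on the supports follows from $\frac12+\sum_{i\ge-J}4^{-i}\le2\cdot4^J$.
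\end{proof}

\section{Failure of the criterion for entropy solutions}\label{sec:main}

We can now state and prove the main result.

\begin{thm}[Nonlinear instability]\label{thm:main}
For every integer $k\ge1$, there are a quadratic system~\eqref{eq:sys} with distinct delays and nonzero curvatures, and constants $\delta,C>0$, such that the following hold.
\begin{enumerate}
\item[(i)] The matrix $K$ satisfies the Hale--Silkowski condition~\eqref{eq:HS}. In particular,~\eqref{eq:ide} is exponentially stable in every $L^p$, in $B^\infty$ and in $BV$, for all positive delays.
\item[(ii)] For every $\eps\in(0,\frac12)$, there are $u_0\in C_c^\infty((0,1),\R^n)$ and $t_*\le C|\log\eps|$ such that
\[
\|u_0\|_{C^k}\le\eps\qquad\text{and}\qquad\|u(t_*)\|_{L^1}\ge\delta .
\]
\end{enumerate}
\end{thm}

\begin{proof}
Take $\mathcal M,\Lambda$ from Proposition~\ref{prop:loop}, take $\Gamma,\omega,j_*,\mathcal R'$ from Proposition~\ref{prop:trigger}, and take $\mathcal P$ from Lemma~\ref{lem:amp}(b) with this $\Gamma$. Suppose that $\mathcal M$ is fed with a dilated tent, and that $\mathcal P$ and $\mathcal R'$ are fed with a single $1$-Lipschitz profile. Then all profiles entering their shifts and controlled translations are $L_0$-Lipschitz, for some $L_0\ge1$ independent of these inputs and of the step. Set $a_0=1/(2L_0)$.

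A train $\psi$ now stands for the signal $\sum_m\psi_m(t-m)$. By~\eqref{eq:line}, a quadratic line with integer delay $\tau$ and curvature $a$ acts on it as $Z^\tau S_a$, provided that all profiles $S_{ax}\psi_m$, $0\le x\le1$, are supported in $(-\frac12,\frac12)$ and bounded by $r$. We check this in Step~4.

\medskip\noindent\emph{Step 1: realization of the elements.}
A \emph{wire} of integer delay $d\ge2$ is a line of delay $1$ and curvature $a_0$, followed by a line of delay $d-1$ and curvature $-a_0$. By (B2), it acts as $Z^d$ on $L_0$-Lipschitz profiles.

Fix a large integer $d_0$. We realize $Z^d$ by a wire of delay $d_0+d$, and $S_a$ by a line of delay $d_0$ and curvature $a$. We realize $\Sigma_{\mathbf c}$ with three lines and an auxiliary input $\beta$. Two lines of delay $1$ and curvature $a_0$ receive $\psi+\beta$ and $\beta$. The difference of their outputs enters a line of delay $d_0-1$ and curvature $-a_0$.

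Let $\varpi$ be smooth, supported in $[-\frac13,\frac13]$ and equal to $1$ on $[-\frac14,\frac14]$. Suppose that $\psi_m$ is $L_0$-Lipschitz and supported in $[-\frac14,\frac14]$, and that
\begin{equation}\label{eq:control}
\beta_m=\frac{c_m}{2a_0}\,h\varpi,\qquad|c_m|\,h\Lip\varpi\le1 .
\end{equation}
On $[-\frac14,\frac14]$, adding $\beta_m$ displaces every characteristic by $c_mh/2$. Outside this interval, $\psi_m+\beta_m$ and $\beta_m$ have the same characteristics. Hence (B2) gives
\[
S_{a_0}(\psi_m+\beta_m)-S_{a_0}\beta_m=\sigma^{c_m}S_{a_0}\psi_m,
\]
and the third line returns exactly $\sigma^{c_m}\psi_m$.

Every layer of a circuit is thus realized with the same extra delay $d_0$. We reindex the sequences $\mathbf c$ according to the accumulated delay.

\medskip\noindent\emph{Step 2: the system.}
Put a wire of delay $d_1$ in front of each of the realizations of $\mathcal P$ and $\mathcal M$. We take $d_1$ larger than the total delay of every path in these realizations. A pulse entering in slot $0$ then leaves them in slots $P$ and $P'$ respectively, with $P,P'>d_1$. When they are closed into loops, successive rounds occupy disjoint sets of slots in every line.

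Add two \emph{feed lines} with delay $2$, curvature $a_0$ and zero input, and call their outputs $f_1,f_2$. Define three signals as follows:
\begin{itemize}
\item $y_1$ is $f_1$ plus $\frac14$ times the output of a wire of delay $P$ fed with $y_1$;
\item $y_2$ is $f_2$ plus the output of the realization of $\mathcal P$ fed with $y_2$;
\item $y_3$ is the sum of the outputs of the realizations of $\mathcal R'$, fed with $y_2$, and of $\mathcal M$, fed with $y_3$.
\end{itemize}
For a controlled translation $\Sigma_{\mathbf c}$ of $\mathcal P$, let $\mathcal F$ be the finite set of total delays of the paths leading to it from $y_2$ within one round. Its auxiliary input is
\[
\beta(t)=\frac1{2a_0}\sum_{m\in\mathcal F}c_m\,y_1(t-m),
\]
where each $y_1(t-m)$ is obtained from a wire fed with $y_1$.

The input of every line is now a fixed linear combination of outputs of lines, which defines $K$. We choose $r>0$ with $|a_i|r<\tau_i/2$ for all $i$, and extend the $g_i$ outside $[-r,r]$ so that Assumption~\ref{ass} holds.

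\medskip\noindent\emph{Step 3: the Hale--Silkowski condition.}
Let $z\in\D^n$ and $v=K\diag(z)v$. Regard $v_i$ as the input of line $i$ and $z_iv_i$ as its output, so that $y_1,y_2,y_3$ become complex numbers. The feed lines carry $0$. Hence $|y_1|\le\frac14|y_1|$, so $y_1=0$ and all auxiliary inputs vanish. Each realized element then acts as multiplication by a number in $\D$. Thus $|y_2|\le G(\mathcal P)|y_2|$, which gives $y_2=0$. Next, $|y_3|\le G(\mathcal M)|y_3|$, which gives $y_3=0$. Therefore $v=0$, and~\eqref{eq:HS} holds.

\medskip\noindent\emph{Step 4: the growing solution.}
Let $J$ be large, and set
\[
\lambda=5^{-J},\qquad h_j=4^{-j}\lambda,\qquad t_j=1+(j+J)P\qquad(j\ge-J).
\]
For a small smooth profile $v$ supported in $[-\frac13,\frac13]$, the function $(S_{-a_0(1-x)}v)(t+1-2x)$ solves the equation of a feed line. It has zero input for $t\ge0$ and output $v(t-1)$. At $t=0$ it is smooth, supported in $[\frac13,\frac23]$, and has $C^k$ norm $O(\|v\|_{C^k})$. We load the two feed lines in this way with $v=h_{-J}\varpi$ and $v=\Gamma^{-J}\omega^{[\lambda]}$, and leave all other lines empty. Since $\Gamma>5^k$,
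\begin{equation}\label{eq:small}
\|u_0\|_{C^k}\le C\big((4/5)^J+\Gamma^{-J}5^{(k-1)J}\big)\le C(4/5)^J .
\end{equation}

The first loop produces $y_1(t)=\sum_{j\ge-J}h_j\varpi(t-t_j)$. During the round that starts at $t_j$, the auxiliary inputs are therefore given by~\eqref{eq:control} with $h=h_j$. By Lemma~\ref{lem:amp}(b) and induction,
\[
y_2(t)=\sum_{j\ge-J}\phi_j^{[\lambda]}(t-t_j).
\]
By Proposition~\ref{prop:trigger}, $\mathcal R'$ emits exactly one pulse, $T^{[\Lambda'\lambda]}$, at an integer time $t'=O(J)$. By Proposition~\ref{prop:loop}, $y_3$ consists of the pulses $T^{[\mu_l]}$ at the times $t'+lP'$, where $\mu_l=\Lambda^l\Lambda'\lambda$ and $l\ge0$.

We check that these computations are legitimate. The profiles that involve $\varpi$ have amplitude $O(h_{-J})$, and by (B2) they remain supported in $[-\frac13,\frac13]$. The other profiles in $\mathcal P$ and $\mathcal R'$ have amplitude and support radius $O(h_{-J})$, by Proposition~\ref{prop:trigger} and (B1). Since $h_{-J}=(4/5)^J$, all smallness and support conditions hold there for large $J$. In round $l$ of the third loop, all amplitudes and support radii are $O(\mu_l)$. The conditions therefore hold as long as $\mu_l\le\Lambda\mu_*$, for a constant $\mu_*\in(0,\frac1{2\Lambda})$ independent of $J$. By uniqueness, the formulas above describe the entropy solution up to that point.

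Let $l=O(J)$ be the first index with $\mu_l\ge\mu_*$, and set $t_*=t'+lP'+\frac12$. At time $t_*$, the pulse $T^{[\mu_l]}$ lies entirely inside the first line of the wire in front of $\mathcal M$, say line $i$. The solution is Lipschitz there, so $\partial_t|g_i(u_i)|+\partial_x|u_i|=0$, and
\[
\int_0^1|g_i(u_i(t_*,x))|\,dx=\int_\R|T^{[\mu_l]}|=\frac{\mu_l^2}2\ge\frac{\mu_*^2}2 .
\]
As $g_i$ is Lipschitz and $g_i(0)=0$, this bounds $\|u(t_*)\|_{L^1}$ from below independently of $J$. With~\eqref{eq:small} and $t_*=O(J)$, it gives (ii).

\medskip\noindent\emph{Step 5: distinct delays.}
Cut line $i$ at a point $s_i\in(0,\frac14)$ and rescale both pieces to unit length. This replaces it by two lines in series, with functions $s_ig_i$ and $(1-s_i)g_i$. For a generic choice of the $s_i$, all delays become distinct. The solution is only reparametrized, and $u_0$ remains smooth and compactly supported. In Step~3, each $z_i$ is replaced by a product of two numbers in $\D$. Hence (i) and (ii) are preserved.
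\end{proof}

\section{Other delays and smoother data}\label{sec:other}

The delays in Theorem~\ref{thm:main} synchronize different paths. Growth also occurs without this synchronization. In particular, the next result rules out every local estimate $\sup_t\|u(t)\|_{L^\infty}\le C\|u_0\|_{BV}^\alpha$ with $\alpha>0$.

\begin{thm}[Almost all delays]\label{thm:generic}
Let $K\in\R^{n\times n}$ and the curvatures $a_i$ be those of a system constructed in Theorem~\ref{thm:main}. For almost every $\tilde\tau\in(0,\infty)^n$, every quadratic system with matrix $K$, curvatures $a_i$ and delays $\tilde\tau_i$ has the following property. There is $c>0$ such that, for all small $\eps>0$, some solution satisfies
\[
\|u_0\|_{BV}\le\eps\qquad\text{and}\qquad\sup_{t\ge0}\|u(t)\|_{L^\infty}\ge c\,|\log\eps|^{-n-1}.
\]
\end{thm}

\begin{proof}
Let $\tau$ be the original vector of delays. Run the third loop alone, as an operation on profiles, with the pulse $T^{[\Lambda^l]}$ entering at time $lP'$ for every $l\in\Z$. Let $Y_i(s)$ be the profile entering line $i$ at time $s\in\R$, or $0$ if there is none. For $s\le0$, its $BV$ norm and its support radius are at most $Ce^{cs}$. Moreover, $Y_{i_0}(0)=T$ for some $i_0$. For $0<\lambda\le1$ and $q\in\Z^n$, put $Y^q=Y(q\cdot\tau)^{[\lambda]}$. With $(e_i)$ the standard basis,
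\begin{equation}\label{eq:lattice}
Y^q=K\big(S_{a_i}Y_i^{q-e_i}\big)_{1\le i\le n}.
\end{equation}

By the Borel--Cantelli lemma, almost every $\tilde\tau$ satisfies $|q\cdot\tilde\tau|\ge c|q|^{-n}$ for some $c>0$ and all $q\ne0$. Fix such a $\tilde\tau$, a large constant $C_0$, and then a large $L$. The times $q\cdot\tilde\tau$ with $|q|\le C_0L$ are $4d$-separated, where $d=cL^{-n}$ with a smaller $c$. Choose $t_0\in[-L-1,-L]$ at distance at least $2d$ from all of them. Set $\lambda=d/(C_1L)$, with $C_1$ a large constant.

We start the system at time $t_0$. The state of line $i$ is the one produced through~\eqref{eq:line} by the past input
\[
\sum_qY_i^q(t-q\cdot\tilde\tau),\qquad q\in-\N^n,\quad t_0-\tilde\tau_i<q\cdot\tilde\tau<t_0 .
\]
There are $O(L^n)$ terms. Each has $q\cdot\tau\le-cL$, because $q$ has nonpositive entries. For a scalar law with increasing flux, the variation of the state is at most the variation of the past input. Hence $\|u(t_0)\|_{BV}\le CL^ne^{-cL}$.

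Suppose that $\|u(t)\|_{L^\infty}\le\lambda/4$ on $[t_0,1]$. By (B1), crossing line $i$ moves the center of a pulse from $q\cdot\tilde\tau$ to $(q+e_i)\cdot\tilde\tau$ and increases its support radius by $O(\lambda)$. There are $O(L)$ successive crossings before time $1$. If $C_0$ and then $C_1$ are large, induction on time shows that all indices satisfy $|q|\le C_0L$ and that all radii stay below $d$. Pulses with different indices therefore never meet. So the profiles of $u(\cdot,0)$ centered at the times $q\cdot\tilde\tau\in(t_0,0]$ obey the recursion~\eqref{eq:lattice}.

For $q\in-\N^n$, this recursion involves only indices in $-\N^n$, and it ends on the pulses loaded at time $t_0$. The profiles with these indices are thus equal to $Y^q$. In particular, the input of line $i_0$ near time $0$ is $T^{[\lambda]}$, whose height is $\lambda/2$. This is a contradiction. Hence the solution exceeds $\lambda/4\ge cL^{-n-1}$, and we conclude by taking $L$ to be a large multiple of $|\log\eps|$.
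\end{proof}

Finally, no single system satisfies Theorem~\ref{thm:main} for all $k$. This follows from~\eqref{eq:res} by the usual interpolation between a decaying low norm and a growing high norm.

\begin{prop}\label{prop:smooth}
Suppose that~\eqref{eq:sys} is spectrally stable. There are an integer $k$ and $\eps,\nu',C>0$ such that, for every $u_0\in C_c^\infty((0,1),\R^n)$ with $\|u_0\|_{C^k}\le\eps$, the solution is smooth and
\[
\|u(t)\|_{C^1}\le Ce^{-\nu't}\|u_0\|_{C^k}\qquad\text{for all }t\ge0 .
\]
\end{prop}

\begin{proof}
The solution stays smooth while its $C^1$ norm is bounded. Let $k\ge2$, and work on the maximal time interval on which $\|u(t)\|_{C^1}<\delta_k$, with $\delta_k$ small.

The function $w=\partial_t^ku$ satisfies the same boundary condition as $u$. We differentiate~\eqref{eq:sys}, convert time derivatives into space derivatives, and interpolate between $C^1$ and $C^k$. This shows that $\|u(t)\|_{C^k}$ is equivalent to $A(t)=\|u(t)\|_\infty+\|w(t)\|_\infty$, and that
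\[
|g_i'(u_i)\partial_tw_i+\partial_xw_i|\le C_k\delta_kA(t).
\]
During a time $\min_i\tau_i/2$, a backward characteristic meets the boundary at most once. For small $\delta_k$, integration along characteristics shows that $A$ grows by a factor at most $2(1+|K|)$ in that time. Hence $\|u(t)\|_{C^k}\le C_ke^{\gamma t}\|u_0\|_{C^k}$, with $\gamma$ independent of $k$.

Let $X(t)=u(t,0)$, extended by $0$ for $t<0$, and let $t_1=2\max_i\tau_i$. For $t\ge t_1$,
\[
u_i(t,1)=X_i\big(t-g_i'(u_i(t,1))\big)=X_i(t-\tau_i)+O\Big(\delta_k\sup_{[t-t_1,t]}|X|\Big).
\]
Thus $X$ solves~\eqref{eq:ide} with a forcing term of this size for $t\ge t_1$, and of size $O(\|u_0\|_\infty)$ for $t\le t_1$. Fix $0<\nu<\nu_0$. By~\eqref{eq:res}, on every compact subinterval starting at $0$,
\[
\sup e^{\nu t}|X(t)|\le C\|u_0\|_\infty+C\delta_k\sup e^{\nu t}|X(t)| .
\]
For small $\delta_k$, this gives $\|u(t)\|_\infty\le Ce^{-\nu t}\|u_0\|_\infty$.

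Choose $k>1+\gamma/\nu$. The inequality $\|u\|_{C^1}\le C\|u\|_\infty^{1-1/k}\|u\|_{C^k}^{1/k}$ gives the stated estimate with $\nu'=((k-1)\nu-\gamma)/k$. For small $\eps$, the $C^1$ norm never reaches $\delta_k$, so the estimate holds for all $t\ge0$.
\end{proof}

\section{Conclusion}

The spectral criterion for IDEs does not imply Lyapunov stability of entropy solutions, even when it holds for all delays, the equations are genuinely nonlinear and coupled only at the boundary, and the data are small with a prescribed number of derivatives. For a given system it does imply stability under sufficiently smooth perturbations, but the number of derivatives needed is unbounded over the class of systems. We do not know the smallest dimension in which the instability occurs, nor whether the logarithm in Theorem~\ref{thm:generic} can be removed.

\appendix
\section{Proof of Lemma~\ref{lem:filter}}\label{app}

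The case $p=0$ is trivial, so assume $\max_{|z|=1}|p|=1$. After composing with one element $U^l$, we may also assume that $p$ is a polynomial. The Fej\'er--Riesz theorem gives a real polynomial $q$ with $|p|^2+|q|^2=1$ on the unit circle. Write
\[
v(z)=(p(z),q(z))^\top=\sum_{j=0}^dv_jz^j .
\]
If $d\ge1$, the coefficient of $z^d$ in the identity $|v|^2=1$ gives $v_0\cdot v_d=0$. Choose a real orthogonal matrix $O_d$ such that $O_d^\top v_0$ lies on the first axis and $O_d^\top v_d$ on the second. Then $v=O_d\diag(1,z)\tilde v$, where $\tilde v$ is a real polynomial vector of degree at most $d-1$ with Euclidean norm $1$ on the circle. By induction,
\[
p(z)=(1\ \ 0)\,O_d\diag(1,z)\cdots O_1\diag(1,z)\,v_*
\]
with $v_*$ a real unit vector. Substituting $U$ for $z$ gives the circuit. When the diagonal entries are replaced by independent numbers in $\D$, every factor is a contraction for the Euclidean norm. The gain is therefore at most $1$. \qed

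\end{document}
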